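# Scalable Bayes for Singular Analytic Models via Bounded One-Round Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study split-and-merge Bayesian computation for models that may be non-identifiable and have singular Fisher information, such as mixtures and neural networks. The method has three steps: (i) each subset reports the sum of a fixed vector of statistics; (ii) the sums are pooled; (iii) a normal likelihood for the pooled mean is pulled back to the parameter space.

The data are assumed i.i.d. from a correctly specified real-analytic model with a compact $d$-dimensional parameter set, subject to a moment condition. For every $\varepsilon$ we construct one finite vector of statistics that recovers the full posterior with prior-averaged total variation error at most $\varepsilon$. It works for every prior, every partition, and every sample size above a polynomial in $1/\varepsilon$.

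For equal subsets, one of which is held by the master, the number of *bits* per subset can also be bounded independently of the size and number of the subsets. If the log-likelihood is analytic as well, $O(\log^{d+1}(1/\varepsilon))$ bits suffice, and for some such model this order is necessary at every fixed subset size. Analyticity cannot be replaced by infinite differentiability.

## 1. Motivation

**Motivation-I.** Liang (2016) and Xue and Liang (2019) divide $n$ observations into $k$ subsets and raise each subset likelihood to the power $k$. They then shift the subset posteriors to a common mean and mix them. Their justification needs a Laplace-regular likelihood and $k=O(\sqrt n)$, so it covers problems whose posterior is asymptotically normal.

**Motivation-II.** MCMC is most needed when the posterior is far from normal. In mixtures, factor models and neural networks, the posterior can concentrate near a set with several components, positive dimension and singular points. Its shape can remain random as $n\to\infty$.

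A shift cannot merge such posteriors. Take $X_i\sim N(\theta^2,1)$ with a uniform prior on $[-1,1]$. The powered subset posteriors are proportional to $\exp\{-n(\theta^2-\bar X_j)^2/2\}$. All have mean zero, so none is shifted. Their mixture is spread over the subset averages $\bar X_j$, whereas the full posterior depends only on $\bar X$.

We therefore ask whether one round of short messages can recover the whole posterior, with no regularity and no limit on $k$. For analytic models the answer is yes, and the messages need not grow with the data.

## 2. Strategies for Big Data

**Strategy I: split and merge.** Consensus Monte Carlo (Scott et al., 2016), WASP (Srivastava et al., 2015) and the mean shift above are suited to approximately normal posteriors. Montagnani, Coolen and Jonker (2026) add third-order expansions around the local modes. Liu and Ihler (2014) relate the loss from merging local estimates to statistical curvature.

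Other methods dispense with normality (Neiswanger, Wang and Xing, 2014; Dai, Pollock and Roberts, 2023; Pagani, Johansen and Roberts, 2026). They use many draws or repeated evaluations of the subset posteriors. We know of no communication bound for them that is uniform in $n$ and $k$ for singular models.

**Strategy II: approximate sufficiency.** Under the usual regularity conditions, only exponential families and their submodels have exact sufficient statistics of fixed dimension. Le Cam's (1986) asymptotically sufficient statistics use likelihood ratios near a preliminary estimate, which on split data takes a second round. Li and Tang (2026) obtain low-dimensional summaries for regular models from posterior normality.

The closest method to ours is that of Huggins, Adams and Broderick (2017), who obtain additive summaries by polynomial approximation of the log-likelihood. An absolute error per observation is multiplied by $n$. A direct extension of their idea to analytic log-likelihoods therefore uses degree of order $\log n$, and of order $\log^{d+1}n$ bits per subset. We remove the dependence on $n$.

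**Singular models.** Watanabe (2009) describes the limiting posterior at a fixed true distribution through resolution of singularities and a Gaussian process. Lin (2017) works with the ideal of the true parameter set. Normalized likelihood ratios are central in Liu and Shao (2003) and Gassiat and van Handel (2014), and normalized secants in the sketching theory of Gribonval et al. (2021).

Our main tool is Cartan's (1944) principle of division with bounds, which we apply to *pairs* of parameters. It turns absolute approximation into relative approximation, uniformly across all singularities.

## 3. Data Parallel

Let $X_1,\dots,X_n$ be i.i.d. with density $p_{\theta^*}$ with respect to a $\sigma$-finite measure $\nu$. The parameter lies in a compact set $\Theta\subset\mathbb R^d$. Write $\Pi$ for the prior and $\Pi_n$ for the full-data posterior. For a bounded statistic $T$ with values in $\mathbb R^K$, put
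$$\mu(\theta)=E_\theta T,\qquad \Sigma(\theta)=\operatorname{Cov}_\theta T+I_K .$$

1. Split the data in any way. Each subset reports the sum of $T$ over its observations.
2. The master sets $\hat T=\bar T=n^{-1}\sum_iT(X_i)$ and chooses $\hat\theta\in\arg\min_\theta|\hat T-\mu(\theta)|$.
3. The merged posterior is
$$\hat\Pi_n(d\theta)\propto\exp\Big\{-\frac n2(\hat T-\mu(\theta))^\top\Sigma(\hat\theta)^{-1}(\hat T-\mu(\theta))\Big\}\,\Pi(d\theta).\tag{1}$$

Formula (1) is a synthetic likelihood (Wood, 2010), or moment-based quasi-posterior (Chernozhukov and Hong, 2003). What we prove is that one finite $T$ makes it close to the full-data posterior.

The averaging takes place among moments, and the map $\mu$ restores the modes and singularities. Step 3 does not touch the data. It can be carried out with a parallel sampler such as Pop-SAMC (Song, Wu and Liang, 2014).

## 4. Posterior Recovery

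For a random probability measure $Q$ on $\Theta$, define
$$\operatorname{err}_n(\theta^*)=E_{\theta^*}\|Q-\Pi_n\|_{\rm TV},\qquad \operatorname{Err}_n(\Pi)=\int\operatorname{err}_n(\theta^*)\,\Pi(d\theta^*).$$

In a **$B$-bit protocol**, $n=km$ and each of $k$ machines holds $m$ i.i.d. observations. Machine 1 is the master. Every other machine sends it one message of $B$ bits, computed from that machine's own data. The master then outputs $Q$. Randomization is allowed and computation is unrestricted.

Let $h(\theta,\theta')=\|p_\theta-p_{\theta'}\|_1$. The local behaviour of the prior enters through
$$D_n(\theta^*)=\frac{\int e^{-\sqrt n\,h(\theta,\theta^*)}\,\Pi(d\theta)}{\Pi\{\theta:\sqrt n\,h(\theta,\theta^*)\le1\}}\in(0,\infty].$$

## 5. Theoretical Justification

Fix $\delta>0$. Let $U(\theta)\subset\mathbb C^d$ be the open ball of radius $\delta$ about $\theta$. Put $\Omega=\bigcup_{\theta\in\Theta}U(\theta)$ and $\mathcal N(\theta^*)=\{\theta\in\Theta:h(\theta,\theta^*)\le\delta\}$.

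**A1.** For each $x$, the density $p_\theta(x)$ is positive on $\Theta$ and extends to a holomorphic function $p_z(x)$ of $z\in\Omega$. The extension is measurable in $x$, and $\int\sup_{z\in\Omega}|p_z|\,d\nu<\infty$.

**A2.** We have $\sup_{\theta^*}E_{\theta^*}W_{\theta^*}^6<\infty$, where
$$W_{\theta^*}=\sup_{\theta\in\mathcal N(\theta^*)}\max\Big\{\sup_{z\in U(\theta)}\frac{|p_z|}{p_{\theta^*}},\ \frac{p_{\theta^*}}{p_\theta}\Big\}.$$

The next condition is used only for the logarithmic bounds.

**A3.** The function $\log p_\theta(x)$ extends to a holomorphic function $\ell_z(x)$ on $\Omega$, measurable in $x$. The envelope $V=\sup_{z\in\Omega}|\ell_z|$ satisfies $\sup_\theta E_\theta V^4<\infty$.

We assume neither identifiability nor nonsingular Fisher information, and $\theta^*$ may lie on the boundary. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on the model and $\delta$.

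**Theorem 1 (bounded summaries).** *Assume A1–A2 and let $0<\varepsilon<1/2$. There is a bounded statistic $T$ of dimension $K\le\varepsilon^{-C}$ with the following property. For every $n\ge\varepsilon^{-C}$, every partition, every prior $\Pi$ and every $\theta^*\in\Theta$, the output $Q=\hat\Pi_n$ satisfies*
$$\operatorname{Err}_n(\Pi)\le\varepsilon,\qquad \operatorname{err}_n(\theta^*)\le\varepsilon+e^{-1/\varepsilon^2}D_n(\theta^*).\tag{2}$$
*If A3 also holds, one can take $K\le C\log^d(1/\varepsilon)$.*

This is a Bernstein–von Mises theorem in moment space. The same $T$ serves all priors, including those that put mass on submodels or depend on $n$.

**Corollary 1.** *Suppose in addition that $\Theta$ is a convex polytope with nonempty interior, and that $\Pi$ has a Lebesgue density bounded above and away from zero.*

1. *For each $\theta^*$, singular or not, $\sup_nD_n(\theta^*)<\infty$. Hence, once $\varepsilon$ is below a threshold depending on $\theta^*$ and $\Pi$, we have $\operatorname{err}_n(\theta^*)\le2\varepsilon$ for all $n\ge\varepsilon^{-C}$.*
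2. *The choice $\varepsilon=(d\log n)^{-1/2}$ gives $\sup_{\theta^*}\operatorname{err}_n(\theta^*)=O((\log n)^{-1/2})$. Under A3 it uses $K=O((\log\log n)^d)$ statistics.*

A count of real numbers can hide growing precision. The next theorem counts bits.

**Theorem 2 (bounded communication).** *Assume A1–A2 and let $0<\varepsilon<1/2$. For all $m,k$ with $mk\ge\varepsilon^{-C}$, there is a $B$-bit protocol satisfying (2) for every prior and every $\theta^*$, with*
$$B\le CK\log(1/\varepsilon)$$
*and $K$ as in Theorem 1. Under A3, $B\le C\log^{d+1}(1/\varepsilon)$. The encoders depend on neither $k$ nor the prior.*

**Theorem 3 (the exponent is optimal).** *For every $d\ge1$ there is a model on $[0,1]^d$ satisfying A1–A3 with the following property. For the uniform prior, any fixed $m$ and $B$, and any sequence of $B$-bit protocols,*
$$\liminf_{k\to\infty}\operatorname{Err}_{km}(\Pi)\ge c_{d,m}\exp\{-C_dB^{1/(d+1)}\}.$$

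**Theorem 4 (smoothness is not enough).** *Let $B_n$ be nonnegative integers with $\log(1+B_n)=o(\log n)$. There is a model on $[0,1]$ with $1/2\le p_\theta\le3/2$, infinitely differentiable in $\theta$ with each derivative bounded uniformly in $(\theta,x)$, that has the following property. For the uniform prior and $k=2$, every sequence of $B_n$-bit protocols has $\limsup_n\operatorname{err}_n(0)\ge c$, where $c>0$ is absolute.*

The proofs are in the Appendix.

## 6. Examples

**Example 1: normal mixtures.** Consider $\sum_{j=1}^J\omega_jN(b_j,I_q)$, with weights in the closed simplex and means in a box. Zero weights and coincident means are allowed. With $\varphi$ the standard normal density,
$$|p_z(x)|\le Ce^{C|x|}\varphi(x),\qquad p_\theta(x)\ge ce^{-C|x|}\varphi(x).$$
So A1–A2 hold. Lemma 2 shows that Theorems 1 and 2 hold here with $K\le C\log^{3q/2}(1/\varepsilon)$. For univariate data, $O(\log^{5/2}(1/\varepsilon))$ bits per subset suffice for any fixed $J$.

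**Example 2: neural networks.** Let $Y=f_\theta(u)+N(0,1)$, where $f_\theta$ is a fixed tanh network with weights in a box. Suppose the input $u$ has a known distribution with bounded support. For small $\delta$, the function $f_z(u)$ is holomorphic and uniformly bounded on $\Omega$. Hence $W_{\theta^*}\le Ce^{C|Y|}$ and $V\le C(1+Y^2)$, and A1–A3 hold.

**Example 3: factor analysis.** Let $X\sim N(0,FF^\top+\Psi)$, with the loadings $F$ in a box and the entries of the diagonal matrix $\Psi$ in a compact subinterval of $(0,\infty)$. For small $\delta$ we have $W_{\theta^*}\le Ce^{C\delta|X|^2}$, with $C$ independent of $\delta$, and $V\le C(1+|X|^2)$. Thus A1–A3 hold, including at rank-deficient $F$.

## 7. Discussion

- Under A1–A2, one-round posterior recovery requires neither asymptotic normality nor a limit on the number of subsets.
- The message length is governed by the desired accuracy and does not grow with the data. Theorem 4 shows that this fails for general smooth models.
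- The model must be correctly specified. In regression this includes the covariate distribution.
- The constants come from Noetherianity and Baire's theorem and are not explicit. We do not bound the master's computing time.
- Theorem 3 is a worst-case statement at fixed subset size. Particular models, or the limit $m\to\infty$, may need fewer bits.

## Appendix: Proofs

Let $U'(\theta)$ be the complex ball of radius $\delta/2$ about $\theta$. Integrals in $z$ are with respect to Lebesgue measure on $\mathbb C^d$.

### A. An integral formula for differences

Cauchy's formula writes $p_\theta-p_{\theta'}$ as a mixture of the functions $p_z$ with weights of size $|\theta-\theta'|$. We need weights of size $h(\theta,\theta')$, which can be far smaller.

**Lemma 1.** *Let $\mathcal F$ be a family of bounded holomorphic functions on $\Omega$. There are $f_1,\dots,f_r\in\mathcal F$ and a constant $C$ with the following property. For all $\theta,\theta'\in\Theta$ there is a function $w$, supported in $U'(\theta)\cup U'(\theta')$, such that*
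$$\|w\|_2\le C\max_i|f_i(\theta)-f_i(\theta')|,\qquad f(\theta)-f(\theta')=\int f(z)w(z)\,dz$$
*for every $f$ in the closed linear span of $\mathcal F$ in $L^2(\Omega)$.*

*Proof.* Write $f^\Delta(z,z')=f(z)-f(z')$ and fix $a\in\Theta^2$. The local ring of holomorphic germs at $a\in\mathbb C^{2d}$ is Noetherian. So the ideal $I$ generated by all $f^\Delta$, $f\in\mathcal F$, is generated by finitely many of them, say the $f_i^\Delta$.

Let $\mathcal U$ be the product of the balls of radius $\delta/8$ about the two coordinates of $a$. Let $\mathcal H$ be the space of bounded holomorphic functions on $\mathcal U$ whose germ at $a$ lies in $I$.

By Krull's intersection theorem, $I=\bigcap_j(I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Membership in $I+\mathfrak m^j$ is a linear condition on finitely many Taylor coefficients. Hence $\mathcal H$ is a Banach space under the supremum norm.

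The sets
$$\mathcal H_j=\Big\{F\in\mathcal H:\ |F|\le j\max_i|f_i^\Delta|\text{ at all points of }\mathcal U\text{ within }1/j\text{ of }a\Big\}$$
are closed, convex and symmetric, and they cover $\mathcal H$. By Baire's theorem, one of them contains a ball about zero. Thus, on a fixed neighbourhood of $a$ contained in $\mathcal U$,
$$|F|\le C\sup_{\mathcal U}|F|\cdot\max_i|f_i^\Delta|\qquad\text{for all }F\in\mathcal H.$$

Apply this to $F=f^\Delta$ with $f\in\operatorname{span}\mathcal F$. If $(\theta,\theta')\in\mathcal U$, the mean value inequality bounds $\sup_{\mathcal U}|f^\Delta|$ by $C\|f\|_{L^2(U'(\theta)\cup U'(\theta'))}$. Cover $\Theta^2$ by finitely many such neighbourhoods and pool their generators. This gives
$$|f(\theta)-f(\theta')|\le C\max_i|f_i(\theta)-f_i(\theta')|\cdot\|f\|_{L^2(U'(\theta)\cup U'(\theta'))}.$$

The Riesz representation theorem supplies $w$. The identity extends to the closed span, because $L^2$ convergence of holomorphic functions implies pointwise convergence. ∎

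Apply Lemma 1 to the functions $z\mapsto\int_Ap_z\,d\nu$, with $A$ measurable. It selects sets $A_1,\dots,A_r$. Put
$$g=(1_{A_1},\dots,1_{A_r}),\qquad G(\theta)=E_\theta g.$$

By A1, the map $x\mapsto p_\cdot(x)\in L^2(\Omega)$ is Bochner integrable. Its component orthogonal to the closed span integrates to zero over every $A$, so it vanishes almost everywhere. After discarding one null set, we have for all $x,\theta,\theta'$
$$p_\theta(x)-p_{\theta'}(x)=\int p_z(x)w(z)\,dz,\qquad\|w\|_2\le C|G(\theta)-G(\theta')|.\tag{3}$$
Integrating (3) over $x$ gives the left inequality below, and the right one is immediate:
$$c\,h(\theta,\theta')\le|G(\theta)-G(\theta')|\le\sqrt r\,h(\theta,\theta').\tag{4}$$

Under A3, also discard the null set on which either envelope is infinite, and apply Lemma 1 to the functions $z\mapsto\ell_z(x)$. It selects finitely many points $x_i$. Each $p_\theta(x_i)$ is bounded away from zero on $\Theta$, so (3) gives $|\ell_\theta(x_i)-\ell_{\theta'}(x_i)|\le Ch(\theta,\theta')$. Therefore
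$$\ell_\theta(x)-\ell_{\theta'}(x)=\int\ell_z(x)\tilde w(z)\,dz,\qquad\|\tilde w\|_2\le Ch(\theta,\theta').\tag{5}$$

### B. Construction of the statistic

Given $\theta^*$, write
$$W=W_{\theta^*},\qquad \phi_z=p_z/p_{\theta^*},\qquad \Omega^*=\bigcup_{\theta\in\mathcal N(\theta^*)}U'(\theta).$$
Norms, variances and covariances of functions of $x$ refer to $P_{\theta^*}$. Define the seminorm
$$e(u)^2=\inf_a\{\operatorname{Var}(u-a^\top T)+|a|^2\},$$
allowing complex $a$ when $u$ is complex. The minimizer is $a_u=\Sigma(\theta^*)^{-1}\operatorname{Cov}(T,u)$, which is linear in $u$. We have $|a_u|\le e(u)\le\|u\|_2$. For real $u$,
$$\operatorname{Cov}(T,u)^\top\Sigma(\theta^*)^{-1}\operatorname{Cov}(T,u)=\operatorname{Var}u-e(u)^2.\tag{6}$$

**Lemma 2.** *Assume A1–A2 and let $\gamma>0$ be small. In each case below there is a statistic $T$ whose first coordinates are $g$, whose coordinates are all bounded by $\gamma^{-2}$, and which satisfies the stated bounds for all $\theta^*\in\Theta$ and $z\in\Omega^*$.*

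- *(a) In general: $K\le C\gamma^{-3d}$ and $e(\phi_z)\le C\gamma$.*
- *(b) Under A3: $K\le C\log^d(1/\gamma)$ and $e(\ell_z)\le C\gamma$.*
- *(c) In Example 1: $K\le C\log^{3q/2}(1/\gamma)$ and $e(\phi_z)\le C\gamma$.*

*Proof.* Adding the coordinates $g$ cannot increase $e$, so it suffices to construct the others.

(a) The pairs $(z,\theta^*)$ with $z\in\Omega^*$ form a bounded subset of $\mathbb R^{3d}$. Take a $\gamma$-net $(z_i,\theta_i)$ in it of size $O(\gamma^{-3d})$. For a pair within $\gamma$ of $(z_i,\theta_i)$, Cauchy's estimates give
$$|p_z-p_{z_i}|+|p_{\theta^*}-p_{\theta_i}|\le C\gamma Wp_{\theta^*}.$$
In particular $\theta_i\in\mathcal N(\theta^*)$, and so $|\phi_z-p_{z_i}/p_{\theta_i}|\le C\gamma W^3$.

Clip the real and imaginary parts of $p_{z_i}/p_{\theta_i}$ to $[-1/\gamma,1/\gamma]$, multiply them by $1/\gamma$, and use them as coordinates. Clipping adds at most $\|W1\{W>1/\gamma\}\|_2\le C\gamma$ to the approximation error. The coefficient vector has norm $O(\gamma)$.

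(b) Cover the closure of $\bigcup_\theta U'(\theta)$ by finitely many polydiscs, with centres $z_l$ and radius $\varrho$, whose closed doubles lie in $\Omega$. On the $l$th polydisc,
$$\ell_z(x)=\sum_\alpha c_{l\alpha}(x)\Big(\frac{z-z_l}{2\varrho}\Big)^\alpha,\qquad|c_{l\alpha}|\le V,$$
and the monomial is bounded by $2^{-|\alpha|}$. Truncation at degree $N=\lceil C\log(1/\gamma)\rceil$ leaves an error of at most $\gamma V$.

Use as coordinates the real and imaginary parts of $\gamma^{-1}c_{l\alpha}1\{V\le1/\gamma\}$ for $|\alpha|\le N$. The indicator costs $\|V1\{V>1/\gamma\}\|_2\le C\gamma$, and the coefficient vector has norm $O(\gamma)$.

(c) Cancel $\varphi(x)$ in $\phi_z(x)$. The denominator becomes a positive combination of exponentials $e^{b^\top x}$ with bounded real $b$. Hence $\phi_z$ is holomorphic in $x$ on a strip of fixed width, where it is bounded by $Ce^{C|x|}$.

Take $R=C\sqrt{\log(1/\gamma)}$. The part of $\phi_z$ outside $[-R,R]^q$ has norm at most $\gamma$. Tile this cube by $O(R^q)$ cells of small fixed side. On each cell, the Taylor polynomial in $x$ of degree $C\log(1/\gamma)$ has error at most $\gamma$.

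Use as coordinates $\gamma^{-2}$ times the monomials on each cell, normalized as in (b). The coefficient vector has norm at most $C\gamma^2\sqrt K\,e^{CR}\le C\gamma$. ∎

From now on $\varepsilon$ is small, $\gamma=\varepsilon^3$, and $T$ is given by Lemma 2. Put $M=\sqrt K\gamma^{-2}$, so that $|T|\le M$ and $\varepsilon^{-6}\le M\le\varepsilon^{-C}$.

### C. Proof of Theorem 1 and Corollary 1

We allow an inexact pooled mean, as Theorem 2 will need it.

**Proposition 1.** *Let $n\ge M^{27}$, and let $\hat T$ satisfy $P_{\theta^*}(\sqrt n|\hat T-\bar T|>1)\le\varepsilon$. Then (1), with $\hat\theta$ computed from $\hat T$, satisfies*
$$\operatorname{err}_n(\theta^*)\le C\varepsilon+e^{-1/\varepsilon^2}D_n(\theta^*).$$

*Proof.* Assume $D_n(\theta^*)<\infty$. Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P_{\theta^*})$. Put
$$h=h(\theta,\theta^*),\qquad t=\sqrt n\,h,\qquad s=p_\theta/p_{\theta^*}-1,$$
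$$\eta=\sqrt n(\hat T-\bar T),\qquad\zeta=\mathbb G_nT+\eta.$$
Let $L(\theta)$ be the log-likelihood and $\hat L(\theta)$ the exponent in (1), each minus its value at $\theta^*$.

In cases (a) and (c) of Lemma 2, set $v=s$ and $\psi_z=\phi_z$. In case (b), set $v=\log(1+s)$ and $\psi_z=\ell_z$.

For $\theta\in\mathcal N(\theta^*)$, formulas (3) and (5) express $s$ and $v$ as integrals of $\phi_z$ and $\psi_z$ over $\Omega^*$, with weights of norm $O(h)$. Also $|s-\log(1+s)|\le s^2W/2$. Hence
$$|s|\le ChW,\qquad h\le\|s\|_2\le Ch,\qquad e(v)\le C\gamma h,\qquad\|s-v\|_2\le Ch^2.\tag{7}$$

*Step 1: a good event.* Let $\Lambda(u)=\mathbb G_n(u-a_u^\top T)$. This is linear in $u$, and $E|\Lambda(u)|^2\le e(u)^2$. By Cauchy–Schwarz, simultaneously for all $\theta\in\mathcal N(\theta^*)$,
$$|\mathbb G_ns|^2\le Ch^2\int_{\Omega^*}|\mathbb G_n\phi_z|^2dz,\qquad|\Lambda(v)|^2\le Ch^2\int_{\Omega^*}|\Lambda(\psi_z)|^2dz,$$
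$$|\mathbb G_n(s^2)|^2\le Ch^4\iint_{\Omega^*\times\Omega^*}|\mathbb G_n(\phi_z\phi_{z'})|^2dz\,dz'.$$
The three integrals have expectations at most $C$, $C\gamma^2$ and $C$.

By Markov's inequality there is an event $\mathcal E$, of probability at least $1-C\varepsilon$, on which, for all such $\theta$,
$$|\mathbb G_ns|\le h/\varepsilon,\qquad|\Lambda(v)|\le\gamma h/\varepsilon,\qquad|\mathbb G_n(s^2)|\le h^2/\varepsilon,$$
$$\mathbb P_nW^4\le1/\varepsilon,\qquad|\mathbb G_ng|\le1/\varepsilon,\qquad|\eta|\le1,\qquad|\zeta|\le2M^2.$$

*Step 2: the true likelihood.* We have
$$\log(1+s)=s-\frac{s^2}2+\int_0^s\frac{y^2}{1+y}\,dy,$$
and the integral is bounded in absolute value by $Ch^3W^4$. So on $\mathcal E$, for $\theta\in\mathcal N(\theta^*)$,
$$L(\theta)=\sqrt n\,\mathbb G_ns-\frac n2\|s\|_2^2+O\Big(\frac{t^2+t^3}{\varepsilon\sqrt n}\Big).\tag{8}$$
The same formula holds with $\mathbb G_nv$ in place of $\mathbb G_ns$. Indeed, in case (b), $L=\sqrt n\,\mathbb G_nv+nE_{\theta^*}v$ and $E_{\theta^*}v=-\|s\|_2^2/2+O(h^3)$.

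*Step 3: the merged likelihood.* Let $b=\mu(\theta)-\mu(\theta^*)=\operatorname{Cov}(T,s)$, so that $|b|\le Mh$. Then
$$\hat L(\theta)=\sqrt n\,b^\top\Sigma(\hat\theta)^{-1}\zeta-\frac n2\,b^\top\Sigma(\hat\theta)^{-1}b.\tag{9}$$

The definition of $\hat\theta$ gives $|\mu(\hat\theta)-\mu(\theta^*)|\le2|\zeta|/\sqrt n$. By (4), $h(\hat\theta,\theta^*)\le CM^2/\sqrt n$ on $\mathcal E$. Since $\Sigma\succeq I$,
$$\|\Sigma(\hat\theta)^{-1}-\Sigma(\theta^*)^{-1}\|\le3M^2h(\hat\theta,\theta^*)\le CM^4/\sqrt n.$$
Using (6), we obtain for $\theta\in\mathcal N(\theta^*)$
$$\hat L(\theta)=\sqrt n\,a_s^\top\zeta-\frac n2\|s\|_2^2+\frac n2e(s)^2+O\Big(\frac{M^7(t+t^2)}{\sqrt n}\Big).$$

By (7), $|a_s-a_v|\le Ch^2$, $|a_v|\le C\gamma h$ and $e(s)\le C(\gamma h+h^2)$. Moreover,
$$a_v^\top\zeta=\mathbb G_nv-\Lambda(v)+a_v^\top\eta.$$
Together with Step 2, this shows that both $L$ and $\hat L$ differ from $\sqrt n\,\mathbb G_ns-n\|s\|_2^2/2$ by at most
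$$C\{\gamma t/\varepsilon+\gamma^2t^2+M^7(t+t^3)/\sqrt n\}.$$

Since $n\ge M^{27}$, the condition $t\le M^3$ implies $\theta\in\mathcal N(\theta^*)$ and makes the last term $O(\gamma t)$. Thus, on $\mathcal E$ and for $t\le M^3$,
$$L(\theta),\ \hat L(\theta)=\sqrt n\,\mathbb G_ns-\frac n2\|s\|_2^2+O(\varepsilon^2t+\varepsilon^6t^2).\tag{10}$$

*Step 4: tails.* For $t\le1$, (10) gives $L,\hat L\ge-C/\varepsilon$. So on $\mathcal E$, both $\int e^L\,d\Pi$ and $\int e^{\hat L}\,d\Pi$ are at least $e^{-C/\varepsilon}\Pi(t\le1)$.

Put $t_0=C_0/\varepsilon$, with $C_0$ a large constant. For small $\varepsilon$ we have $t_0\le M^3$. If $t_0<t\le M^3$, then (7) and (10) give $\hat L\le-t^2/4$.

If $t>M^3$, put $y^2=nb^\top\Sigma(\hat\theta)^{-1}b$ with $y\ge0$, and $a=(G(\theta)-G(\theta^*),0)$. Then
$$y^2\ge\frac{n(a^\top b)^2}{a^\top\Sigma(\hat\theta)a}\ge\frac{n|G(\theta)-G(\theta^*)|^2}{r+1}\ge ct^2.$$
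By (9), $\hat L\le2M^2y-y^2/2\le-y^2/4$. Hence $\hat L\le-ct^2$ for all $t>t_0$.

For the true posterior we use the classical testing argument (see Ghosal, Ghosh and van der Vaart, 2000). If $t>t_0$, then $|\mathbb G_ng|\le1/\varepsilon$ forces $\sqrt n|\mathbb P_ng-G(\theta)|\ge ct$. Hoeffding's inequality gives
$$E_{\theta^*}\big[1_{\mathcal E}\,e^{L(\theta)}\big]\le P_\theta\big(\sqrt n|\mathbb P_ng-G(\theta)|\ge ct\big)\le Ce^{-c't^2}.$$

For $t>t_0$ we have $e^{-ct^2}\le e^{-ct_0^2/2}e^{-t}$. Therefore, if $C_0$ is large,
$$E_{\theta^*}\big[1_{\mathcal E}\{\Pi_n(t>t_0)+\hat\Pi_n(t>t_0)\}\big]\le Ce^{C/\varepsilon-ct_0^2/2}D_n(\theta^*)\le e^{-1/\varepsilon^2}D_n(\theta^*).$$

Finally, (10) gives $|L-\hat L|\le C\varepsilon$ on $\{t\le t_0\}$. The two posteriors conditioned on this set are therefore within $C\varepsilon$ in total variation. Adding the two tails and $P(\mathcal E^c)$ proves the proposition. ∎

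**Proof of Theorem 1.** We first show that $\int D_n\,d\Pi\le C$ for every prior and every $n$.

Partition $\mathbb R^r$ into cubes of side $c/\sqrt n$, indexed by $i\in\mathbb Z^r$. By (4), we can choose $c$ so that two parameters mapped by $G$ into the same cube satisfy $\sqrt n\,h\le1$. Let $\Pi_{(i)}$ be the prior mass mapped into cube $i$. If $G(\theta^*)$ lies in cube $i$ and $\Pi_{(i)}>0$, then
$$D_n(\theta^*)\le C\sum_je^{-c|i-j|}\,\Pi_{(j)}/\Pi_{(i)}.$$
Hence $\int D_n\,d\Pi\le C\sum_{i,j}e^{-c|i-j|}\Pi_{(j)}\le C$.

Now apply Proposition 1 with $\hat T=\bar T$, and with $\varepsilon$ replaced by a small constant multiple of itself. Both bounds in (2) follow. ∎

**Proof of Corollary 1.** We use a consequence of resolution of singularities (Watanabe, 2009, Chapter 7; Comte, Lion and Rolin, 2000). Let $F\ge0$ be real-analytic near a compact convex polytope $\Theta$ with nonempty interior, and let $F$ vanish somewhere in $\Theta$. Then, for some $\lambda\ge0$ and integer $j\ge0$,
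$$\operatorname{vol}\{\theta\in\Theta:F(\theta)\le u\}\asymp u^\lambda|\log u|^j\qquad(u\to0).$$

Take $F=|G-G(\theta^*)|^2$. By (4), $\Pi(h\le2u)\le C_*\Pi(h\le u)$ for all $u>0$, where $C_*$ depends on $\theta^*$ and $\Pi$. Thus
$$D_n(\theta^*)\le1+\sum_{l\ge1}e^{-2^{l-1}}C_*^l<\infty,$$
which proves part 1.

For part 2, A1 and Cauchy's estimate give $h\le C|\theta-\theta^*|$. Convexity of $\Theta$ then gives $D_n(\theta^*)=O(n^{d/2})$ uniformly in $\theta^*$, while $e^{-1/\varepsilon^2}=n^{-d}$. ∎

### D. Proof of Theorem 2

We use modular coding with side information, an idea that goes back to Wyner and Ziv (1976). With a fixed modulus and unbounded $k$, some messages may be decoded wrongly. The master removes the resulting bias by means of the model.

It suffices to construct $\hat T$ as in Proposition 1 and then rescale $\varepsilon$. The case $k=1$ is trivial.

*Encoding.* Let $Y_j$ be $\sqrt m$ times the average of $T$ on subset $j$. Put $\beta=\varepsilon/\sqrt K$, and let $H$ be the least multiple of $\beta$ that is at least $(M/\varepsilon)^3$.

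Machine $j\ge2$ rounds each coordinate of $Y_j$ at random to an adjacent point of $\beta\mathbb Z$, without bias. Call the result $\tilde Y_j$, so that $|\tilde Y_j-Y_j|\le\varepsilon$. The machine sends $\tilde Y_j$ modulo $H$. This takes
$$\lceil K\log_2(H/\beta)\rceil\le CK\log(1/\varepsilon)$$
bits.

*Decoding.* Condition on the first subset. The master takes the representative $Y_j^\natural$ of each message in $Y_1+[-H/2,H/2)^K$. Let $R_j=Y_j^\natural-\tilde Y_j$. Then $R_j=0$ unless $|\tilde Y_j-Y_1|\ge H/2$, and always $|R_j|\le2|\tilde Y_j-Y_1|$.

Define
$$\mathcal C=\{\theta:|\sqrt m\,\mu(\theta)-Y_1|\le M/\varepsilon\}.$$
By Chebyshev's inequality, $\theta^*\in\mathcal C$ with probability at least $1-\varepsilon^2$. We work on this event; if $\mathcal C$ is empty, the output is arbitrary.

For $\theta\in\mathcal C$, the fourth moment bound for sums of bounded independent vectors gives $E_\theta|\tilde Y_j-Y_1|^4\le C(M/\varepsilon)^4$. Therefore
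$$E_\theta|R_j|^2\le16H^{-2}E_\theta|\tilde Y_j-Y_1|^4\le\sigma^2,\qquad\sigma=C\varepsilon/M.$$

*Bias correction.* Let $\omega(\theta)=E_\theta R_j$, which the master can calculate. We have $\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2(\nu)}\le Ch(\theta,\theta')$. This follows from (7) when $h\le\delta$ and is trivial otherwise.

Squared Hellinger distance is subadditive over products. So Cauchy–Schwarz and (4) give, for $\theta,\theta'\in\mathcal C$,
$$|\omega(\theta)-\omega(\theta')|\le2\sigma\sqrt m\,\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2(\nu)}\le C\sigma\sqrt m\,|\mu(\theta)-\mu(\theta')|.\tag{11}$$

Let $\bar Y^\natural$ be the average of the $k-1$ decoded vectors, and put $\Phi=\sqrt m\,\mu+\omega$. Then $\bar Y^\natural$ has mean $\Phi(\theta^*)$ and root mean square deviation at most $2M/\sqrt{k-1}$.

Let $\check\theta$ minimize $|\bar Y^\natural-\Phi(\theta)|$ over $\mathcal C$. For small $\varepsilon$, the constant $C\sigma$ in (11) is at most $1/2$. Hence
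$$\sqrt m\,|\mu(\check\theta)-\mu(\theta^*)|\le2|\Phi(\check\theta)-\Phi(\theta^*)|\le4|\bar Y^\natural-\Phi(\theta^*)|.\tag{12}$$

The master sets
$$\hat T=\frac1{k\sqrt m}\Big\{Y_1+\sum_{j\ge2}\big(Y_j^\natural-\omega(\check\theta)\big)\Big\}.$$
Then
$$\sqrt n(\hat T-\bar T)=\frac1{\sqrt k}\sum_{j\ge2}\big\{\tilde Y_j-Y_j+R_j-\omega(\theta^*)\big\}+\frac{k-1}{\sqrt k}\{\omega(\theta^*)-\omega(\check\theta)\}.$$

The summands in the first term are independent and centred, so its $L^2$ norm is at most $\varepsilon+\sigma$. By (11) and (12), the second term has $L^2$ norm at most $C\sigma M\le C\varepsilon$. Thus, unconditionally,
$$P_{\theta^*}(\sqrt n|\hat T-\bar T|>1)\le C\varepsilon^2\le\varepsilon.\qquad∎$$

### E. Proof of Theorem 3

*The model.* Let $\nu$ be the law of independent uniform variables $x_\alpha\in[-1,1]$, indexed by $\alpha\in\mathbb N_0^d$. Put
$$f_\alpha(\theta)=c_0e^{-|\alpha|}\prod_i\cos(\pi\alpha_i\theta_i),\qquad p_\theta(x)\propto\exp\Big\{\sum_\alpha f_\alpha(\theta)x_\alpha\Big\}.$$
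Take $\delta=1/(2\pi)$, and choose $c_0$ so small that $\sum_\alpha|f_\alpha|\le1/2$ on $\Omega$. The normalizing constant then has real part bounded away from zero on $\Omega$. So A1–A3 hold, and $e^{-1}\le p_\theta\le e$.

The indices with $|\alpha|=1$ show that the model is identifiable and that its Fisher information $I(\theta)$ is nonsingular in the interior.

*Information lost by one message.* Condition on all the randomness of the protocol. Let $\mathsf M$ be the message of a machine $j\ge2$. Up to a nonrandom term, its score for $\theta_1$ is
$$S_j(\theta)=\sum_\alpha\partial_1f_\alpha(\theta)\,\xi_\alpha,$$
where $\xi_\alpha$ is the sum of the $\alpha$th coordinates of its $m$ observations.

The expected conditional variance is the least mean square error of a predictor based on $\mathsf M$. Use this fact, the bound $p_\theta^{\otimes m}\ge e^{-m}$, and the orthogonality of the functions $\partial_1f_\alpha$ on $[0,1]^d$. We obtain
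$$\int E_\theta\operatorname{Var}_\theta(S_j(\theta)\mid\mathsf M)\,d\theta\ge c\,e^{-m}\sum_{\alpha:\,\alpha_1\ge1}e^{-2|\alpha|}E_\nu\operatorname{Var}_\nu(\xi_\alpha\mid\mathsf M).\tag{13}$$

Let $N=\lceil(B+1)^{1/(d+1)}\rceil$. Under $\nu$ the $\xi_\alpha$ are independent, so their mutual informations with $\mathsf M$ sum to at most $B$ bits. Some $\alpha\in\{1,\dots,N\}^d$ therefore has mutual information at most $N$ bits.

The differential entropy of $\xi_\alpha$ is nonnegative. The Gaussian maximum entropy bound then gives $E_\nu\operatorname{Var}_\nu(\xi_\alpha\mid\mathsf M)\ge4^{-N}/(2\pi e)$. So (13) is at least $c_{d,m}e^{-C_dN}$.

*From scores to posteriors.* Draw $\theta^*$ from the prior and then draw the data $X$. Form $X'$ by keeping the first subset and resampling every other subset independently, given $\theta^*$ and its message. The pair $(\theta^*,X')$ has the same law as $(\theta^*,X)$ and produces the same output. Hence
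$$2\operatorname{Err}_n(\Pi)\ge E\|\Pi(\cdot\mid X)-\Pi(\cdot\mid X')\|_{\rm TV}.$$

Let $S$ and $S'$ be the full score vectors at $\theta^*$. The model is smooth and identifiable on a compact set, so the Bernstein–von Mises theorem applies at each interior $\theta^*$ (van der Vaart, 1998, Theorem 10.1). It says that the posterior is within $o_P(1)$, in total variation, of
$$N\big(\theta^*+I(\theta^*)^{-1}S/n,\ I(\theta^*)^{-1}/n\big).$$

Let $\Delta$ be the first coordinate of $(S-S')/\sqrt n$. Since $I$ is bounded above, dominated convergence gives
$$2\operatorname{Err}_n(\Pi)\ge c\,E\min(1,|\Delta|)-o(1),$$
where the $o(1)$ does not depend on the protocol.

Summing (13) over $j\ge2$ gives $E\Delta^2\ge c_{d,m}e^{-C_dN}$. The single-observation scores are bounded and centred, so $E\Delta^4\le C$. Finally, Cauchy–Schwarz gives
$$(E\Delta^2)^2\le E\min(1,|\Delta|)\cdot E(|\Delta|^3+\Delta^4).$$
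The theorem follows. ∎

### F. Proof of Theorem 4

*The model.* Let $\nu$ be the law of independent fair signs $x_{jl}$. Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$ and equals one on $[1/4,3/4]$.

For $j\ge1$, divide $[2^{-j},2^{1-j}]$ into $2J_j$ equal cells, and let $\chi_{jl}$ be $\chi$ rescaled to cell $l$. Define
$$p_\theta(x)=1+\sum_{j,l}n_j^{-1/2}\chi_{jl}(\theta)x_{jl},\qquad J_j=j(B_{n_j}+1).$$
Write $\mathcal L_n(\theta)=\prod_ip_\theta(X_i)$. Choose the increasing even integers $n_j\ge4$ recursively so that
$$(2^{j+1}J_j)^j\le n_j^{1/4},\qquad P_0\Big(\int_{2^{1-j}}^1\mathcal L_{n_j}\,d\theta>2^{-j}\Big)\le\frac1j.\tag{14}$$

The first requirement can be met because $\log(1+B_n)=o(\log n)$. It makes every derivative of $p_\theta$ tend to zero as $\theta\downarrow0$, uniformly in $x$. This gives the stated smoothness.

For the second requirement, the model on $[2^{1-j},1]$ is fixed by the earlier choices. Almost every $\theta$ in that interval gives some sign a nonzero mean. The mixture of the laws $P_\theta^\infty$ over the interval is therefore singular to $P_0^\infty$. Its likelihood ratio martingale tends to zero $P_0$-almost surely, so the requirement holds for large $n_j$.

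*The posterior.* Fix $n=n_j$ and $\theta^*=0$, and condition on the randomness of the protocol. Put $Z_l=n^{-1/2}\sum_iX_{i,jl}$ and $\mathcal Z=\int_0^1\mathcal L_n\,d\theta$.

The middle half of cell $l$ has length $w=2^{-j}/(4J_j)$. Its posterior mass is $w\,e^{a_nZ_l-b_n}/\mathcal Z$, where
$$a_n=\sqrt n\operatorname{artanh}(n^{-1/2})\ge1,\qquad b_n=-\tfrac n2\log(1-1/n)\le1.$$

Group the cells into $J_j$ pairs. In each pair, call a cell *preferred* if $Q$ gives its middle half the larger mass, with ties broken by a fixed rule. Call the pair *wrong* if the preferred cell has $Z_l\le0$ and the other has $Z_l\ge1$.

A wrong pair contributes at least $w/(2\mathcal Z)$ to the $L^1$ error. If $F$ is the fraction of wrong pairs, then
$$\|Q-\Pi_n\|_{\rm TV}\ge\frac{F\,2^{-j}}{16\,\mathcal Z}.\tag{15}$$

*Many pairs are wrong.* Split $Z_l=Z_l^{(1)}+Z_l^{(2)}$ by subset. For each pair, consider the vector of its two contributions from subset 2. These $J_j$ vectors are independent, so their mutual informations with the message sum to at most $B_n$ bits. By Pinsker's inequality, the joint law of such a vector and the message is within $j^{-1/2}$ of the product law, on average over pairs.

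Under the product law, the vector is independent of subset 1 and of the preference. With probability bounded below, both contributions from subset 1 lie in $[-1,1]$. Given that event, the pair is wrong if the preferred cell has $Z^{(2)}_l\le-1$ and the other has $Z^{(2)}_l\ge2$. By the central limit theorem this also has probability bounded below.

Hence $EF\ge c_1$ for large $j$, with $c_1>0$ absolute, and so $P(F\ge c_1/2)\ge c_1/2$.

Since $E_0\int_0^{2^{1-j}}\mathcal L_n\,d\theta=2^{1-j}$, Markov's inequality and (14) give $\mathcal Z\le C2^{-j}$ with probability at least $1-c_1/4$ for large $j$. Here $C$ is absolute. Now (15) proves the theorem. ∎
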